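# Counting the line search directions needed to find the ball center of a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball center of a polytope is often approximated by line searches along a fixed list of directions. We ask how long the list must be, when it may be tailored to the polytope. Fix a dimension $n\ge2$ and a factor $\rho\in(0,1)$. Require that, until relative accuracy $\varepsilon$ is reached, some single line search always multiplies the error in the radius by less than $\rho$. For polytopes with $m$ constraints, the worst-case length is $\Theta(\min\{m^{\lfloor n/2\rfloor},\log(1/\varepsilon)\})$. For centrally symmetric polytopes it is $\Theta(\min\{m,\log(1/\varepsilon)\})$. If the search is only required never to stall away from a center, four directions suffice in the plane and the worst case in $\mathbb R^3$ is $\Theta(m)$. For this weaker requirement and $n\ge4$, we bound the exponent of $m$ between $\lfloor n/3\rfloor$ and $\lfloor n/2\rfloor$.

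**Keywords:** Ball center of a polytope, profitable direction, line search, inner parallel body, illumination.

**MSC(2010):** Primary: 90C05; Secondary: 52B55, 90C29.

## 1. Introduction

A ball center of a polytope is the center of a largest Euclidean ball contained in it. Murty and Oskoorouchi [14] based their sphere methods for linear programming on this notion. Dehmiry and Yaghoobi [7] used a sequence of ball centers to solve multiobjective linear programming (MOLP) problems.

Both works approximate the center by a procedure called LSFN. It fixes a list of directions and performs exact line searches until no listed direction increases the radius. The original list $\Gamma$ consists of the $2m$ signed normals of the $m$ constraints. Dehmiry and Yaghoobi [7, Remark 3.5] note that a complete test would examine every direction. As a compromise, they add the signed sums of consecutive normals and obtain a list $\bar\Gamma$ of at most $4m$ vectors. This suggests a question that does not seem to have been studied: *how many directions does such a list really need?*

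Two lines of research come close. The first is circuit augmentation, analyzed by De Loera, Hemmecke and Lee [8] and by De Loera, Kafer and Sanità [9]. Applied to the linear program defining a ball center in $\mathbb R^n$, it gives a list of $O(m^n)$ directions, one of which always removes at least a fraction $1/(n+1)$ of the error. That literature, including the recent work of Dadush, Kober and Koh [6], is mainly concerned with the number of steps rather than the least number of directions.

The second is illumination. A direction increases the radius at a point exactly when it illuminates the inner parallel body through that point. Levi [12] showed that four directions illuminate any planar convex body, and Gorodzha [10] showed that $2^{n+O(\log n)}$ directions illuminate any convex body in $\mathbb R^n$; see also Aiger, Har-Peled and Žužić [1] for $n=3$. These results treat one body at a time. A list for LSFN must illuminate all the inner parallel bodies at once.

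We answer the question, up to constant factors, for lists that guarantee a linear rate $\rho<1$ at every step. For fixed $n\ge2$ and $\rho$, the worst-case length for relative accuracy $\varepsilon$ is
$$\Theta\big(\min\{m^{\lfloor n/2\rfloor},\ \log(1/\varepsilon)\}\big).$$
Thus a list valid at all accuracies can be far shorter than the list of circuits. However, for $n\ge4$ it cannot always have length $O(m)$. Central symmetry lowers the exponent to $1$ in every dimension. For lists that merely exclude stalling, we find the exact order when $n\le3$. When $n\ge4$, our bounds for such lists do not match in their dependence on $m$.

Several ideas are borrowed. The lower bounds use a hyperbolic version of the folding of Ben-Tal and Nemirovski [5]. It is related to the deformed products of Amenta and Ziegler [4] and to the multiscale programs of Allamigeon, Benchimol, Gaubert and Joswig [2]. The upper bound for symmetric polytopes adapts the decomposition into polarized intervals of Allamigeon, Dadush, Loho, Natura and Végh [3]; see also [6].

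Section 2 fixes the definitions. Section 3 constructs short lists, and Section 4 constructs polytopes that need long ones. Section 5 proves the main results. Examples and open questions are in Sections 6 and 7.

## 2. Ball centers and sufficient sets of directions

Let $\mathcal X=\{x\in\mathbb R^n\mid A_{i.}x\le b_i,\ i=1,\dots,m\}$ be a polytope with nonempty interior, where $n\ge2$ and $\|A_{i.}\|_2=1$. Put
$$\delta(x)=\min_i\,(b_i-A_{i.}x),\qquad \delta^*=\max_x\delta(x),\qquad g(x)=\delta^*-\delta(x).$$
We call $g(x)$ the *gap* of $x$. The ball centers are the points of gap $0$. We always place one of them at the origin. With $\beta_i=b_i-\delta^*\ge0$, we then have
$$g(x)=\max_i\,(A_{i.}x-\beta_i).\tag{2.1}$$
The sets $K_t=\{x\mid g(x)\le t\}$, $0<t<\delta^*$, are the inner parallel bodies of $\mathcal X$. A direction $y$ is *profitable* at $x$ if $A_{i.}y<0$ for every $i$ attaining the maximum in (2.1) [7, 14].

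**Definition 2.1.** Let $0<\rho\le1$ and $0\le\varepsilon\le1/2$. A direction $y$ *serves* $x$ if $g(x+\alpha y)<\rho\,g(x)$ for some $\alpha\ge0$. A set $D\subseteq\mathbb R^n$ is *$(\rho,\varepsilon)$-sufficient* for $\mathcal X$ if every $x$ with $\varepsilon\delta^*<g(x)<\delta^*$ is served by a member of $D$.

Let $N_\rho(\mathcal X,\varepsilon)$ be the least size of such a set. For $m\ge n+1$, let $N_\rho(n,m,\varepsilon)$ be its maximum over polytopes in $\mathbb R^n$ with at most $m$ constraints. For $m\ge2n$, let $N^{\rm sym}_\rho(n,m,\varepsilon)$ be the maximum over centrally symmetric ones.

For $\rho=1$, serving is the same as being profitable. For $\rho<1$ and $\varepsilon>0$, repeatedly taking the best line search from a sufficient set leads from any interior point to a radius of at least $(1-\varepsilon)\delta^*$. It takes at most $\lceil\ln\varepsilon/\ln\rho\rceil$ steps. Clearly $N_\rho$ is nonincreasing in $\rho$.

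Throughout, $\log(1/0)=\infty$, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $n$ and $\rho$. We use three standard facts.

**Lemma 2.2.**

(a) *A convex body $K\subseteq\mathbb R^n$ is covered by at most $(1+(n+1)/\sigma)^n$ translates of $\sigma K$, for each $\sigma>0$.*

(b) *An $n$-dimensional polytope defined by $m$ inequalities is a union of $O(m^{\lfloor n/2\rfloor})$ possibly degenerate simplices, each with $n+1$ vertices.*

(c) *For each seminorm $\varphi$ on $\mathbb R^n$ there is a seminorm $\tilde\varphi$, whose square is a quadratic form, such that $\varphi\le\tilde\varphi\le\sqrt n\,\varphi$.*

*Proof.* (a) This is the usual packing argument; see [15] for sharper bounds. Put the centroid at the origin, so that $-K\subseteq nK$, and let $\mu=\sigma/(n+1)$. Take a maximal family of translates $y+\mu K$, $y\in K$, with disjoint interiors. They lie in $(1+\mu)K$, so there are at most $(1+1/\mu)^n$ of them. By maximality, the sets $y+\mu(K-K)\subseteq y+\sigma K$ cover $K$.

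(b) By the upper bound theorem [13], the polytope has $O(m^{\lfloor n/2\rfloor})$ vertices. If it is simple, its barycentric subdivision has $n!$ simplices per vertex. Otherwise, relax the inequalities slightly to make it simple, and pass to the limit along a subsequence.

(c) Apply John's theorem [11] modulo the kernel of $\varphi$. □

## 3. Constructing sufficient sets

The first construction handles one scale of the gap.

**Lemma 3.1.** *For each $\tau>0$, a set of $O(1)$ directions serves all $x$ with $\tau/2\le g(x)\le\tau$.*

*Proof.* Let $\sigma=\rho/3$, and cover $K_\tau$ by $O(1)$ translates $y+\sigma K_\tau$. Since $g$ is convex and $g(0)=0$, each $x\in y+\sigma K_\tau$ satisfies $g(x-y)\le\sigma\tau$. If $g(x)\ge\tau/2$, this is less than $\rho g(x)$. Hence the vectors $-y$ form the required set. □

The second construction handles all scales at once. Triangulating the epigraph of $g$ would give the exponent $\lceil n/2\rceil$. We save a dimension because all the bodies $K_t$ are thin in one common direction.

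**Lemma 3.2.** $N_\rho(\mathcal X,0)=O(m^{\lfloor n/2\rfloor})$.

*Proof.* The origin minimizes $g$, so $0$ is a convex combination of at most $n+1$ rows with $\beta_i=0$. One of them, say $A_{1.}$, has weight at least $1/(n+1)$. All these rows satisfy $A_{i.}x\le g(x)$. Therefore
$$|A_{1.}x|\le n\,g(x)\qquad\text{for all }x.\tag{3.1}$$
Let $e=A_{1.}^T$, and consider the $n$-dimensional polytope
$$P=\{(w,s)\in e^\perp\times\mathbb R\mid A_{i.}w\le\beta_i+s\ \ (i=1,\dots,m),\ \ s\le(n+1)\delta^*\}.$$
Note that $s\ge g(w)\ge0$ on $P$. Write $P$ as a union of $O(m^{\lfloor n/2\rfloor})$ simplices, and put $\sigma=\rho/(n+3)$. For each simplex, with vertices $(w_r,s_r)$, $r=0,\dots,n$, put into $D$ all vectors
$$y=-k e-\sum_{r:\,s_r>0}k_r\frac{w_r}{s_r},\tag{3.2}$$
where $k$ and the $k_r$ are integers with $|k|\le n/\sigma+1$ and $0\le k_r\le(n+1)/\sigma$. Each simplex contributes $O(1)$ vectors.

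Let $t=g(x)\in(0,\delta^*)$. By (3.1), $x=w+\zeta te$ with $w\in e^\perp$ and $|\zeta|\le n$. Since $|A_{i.}e|\le1$, the point $(w,(n+1)t)$ lies in $P$. Write it as a convex combination $\sum_r\lambda_r(w_r,s_r)$ of the vertices of one of the simplices. In (3.2) choose
$$k=\lfloor\zeta/\sigma\rfloor,\qquad k_r=\lfloor\lambda_rs_r/(\sigma t)\rfloor .$$
Then
$$x+\sigma t\,y=\sum_r\mu_rw_r+(\zeta-\sigma k)te,$$
where $\mu_r=\lambda_r-\sigma tk_r/s_r$ if $s_r>0$, and $\mu_r=\lambda_r$ otherwise. In both cases $0\le\mu_r\le\lambda_r$ and $\mu_rs_r\le\sigma t$. As $\beta_i\ge0$, for every $i$ we get
$$A_{i.}(x+\sigma ty)\le\sum_r\mu_r(\beta_i+s_r)+\sigma t\le\beta_i+(n+2)\sigma t<\beta_i+\rho t .$$
Thus $y$ serves $x$. □

**Lemma 3.3.** *If $\mathcal X$ is centrally symmetric, then $N_\rho(\mathcal X,0)=O(m)$.*

*Proof.* The center of symmetry is a ball center; take it as the origin. Deleting redundant constraints does not change $g$ on $\mathcal X$, so we may assume that $g(x)=\max_i(|A_{i.}x|-\beta_i)$. Put $\sigma=\rho/4$ and $\Lambda=2\sqrt n/\sigma$.

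As $t>0$ varies, the set $B=B(t)=\{i\mid\beta_i>t\}$ takes at most $m+1$ values. For each value define the seminorms
$$\varphi(x)=\max_{i\in B}\frac{|A_{i.}x|}{\beta_i},\qquad\psi(x)=\max_{i\notin B}|A_{i.}x|,$$
an empty maximum being $0$. Their sum is a norm. Hence the quadratic forms from Lemma 2.2(c) can be diagonalized together: in suitable coordinates $\xi_s$,
$$\tilde\varphi^2=\sum_s\varphi_s^2\xi_s^2,\qquad \tilde\psi^2=\sum_s\psi_s^2\xi_s^2\qquad(\varphi_s,\psi_s\ge0).$$
Let $R\subseteq[0,\infty]$ consist of all the $\beta_i$ and all the ratios $\psi_s/\varphi_s$, for all the sets $B$. Then $|R|=O(m)$.

Call $t\in(0,\delta^*)$ *exceptional* if $R$ meets $[t/\Lambda,\Lambda t]$. The exceptional values lie in $O(m)$ intervals of the form $[\tau/2,\tau]$, which are handled by Lemma 3.1. The other values form $O(m)$ intervals. It suffices to handle one such interval $J$ with $O(1)$ directions.

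Let $T=\sup J$. Each member of $R$ is either *small*, meaning less than $t/\Lambda$ for all $t\in J$, or *large*, meaning at least $\Lambda T$. In particular, $B$ is constant on $J$. Consider the norm $\|\cdot\|=\max\{\varphi,\psi/T\}$, and let $Y$ be a $\sigma$-net, of size $O(1)$, of its ball of radius $3\sqrt n$.

Suppose $t=g(x)\in J$, and put $\lambda=t/T\le1$. Then $\varphi(x)\le2$ and $\psi(x)\le2t$. Write $x=x'+x''$, where $x'$ contains the coordinates with small ratio and $x''$ those with large ratio. Comparing the quadratic forms gives
$$\varphi(x')\le2\sqrt n,\qquad\psi(x')\le\sigma t,\qquad\varphi(x'')\le\sigma\lambda,\qquad\psi(x'')\le2\sqrt n\,t .$$
So $\bar x=x'+x''/\lambda$ has $\|\bar x\|\le3\sqrt n$. Choose $y\in Y$ with $\|\bar x-y\|\le\sigma$. We have
$$x-\lambda y=(1-\lambda)x'+\lambda(\bar x-y).$$
For $i\notin B$, this yields $|A_{i.}(x-\lambda y)|\le\sigma t+\lambda\sigma T=2\sigma t$. For $i\in B$, we have $t=\lambda T\le\lambda\beta_i/2$ and $|A_{i.}x'|\le\beta_i+t+\sigma\lambda\beta_i$. Hence
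$$|A_{i.}(x-\lambda y)|\le(1-\lambda)\beta_i+\tfrac12\lambda\beta_i+2\sigma\lambda\beta_i\le\beta_i .$$
Therefore $g(x-\lambda y)\le2\sigma t<\rho t$, and $-y$ serves $x$. □

## 4. Polytopes that need many directions

The following lemma turns a growing family of polytopes in $\mathbb R^{n-1}$ into the inner parallel bodies of a single polytope in $\mathbb R^n$.

**Lemma 4.1.** *For $t\ge0$, let*
$$Q_t=\{w\in\mathbb R^{n-1}\mid E_iw\le\beta_i+c_it,\ i=1,\dots,M\}$$
*be bounded, where $\beta_i\ge0$ and $c_i>0$. There are $\mu>0$ and a polytope $\mathcal X\subseteq\mathbb R^n$ with $M+2$ constraints and $\delta^*=2$ such that, writing $[w,z]=(\mu w,z)$:*

(a) *if $w\in Q_t$, then $g([w,t])=t$;*

(b) *if $g([w,z])\le t$, then $w\in Q_t$ and $|z|\le t$.*

*Proof.* Choose $\mu$ so large that $\kappa_i=\|E_i\|_2/\mu\le c_i$ for all $i$. Put
$$\gamma_i=\frac{c_i^2-\kappa_i^2}{2c_i}\ge0,\qquad\nu_i=\frac{c_i^2+\kappa_i^2}{2c_i}.$$
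Then $\gamma_i+\nu_i=c_i$ and $\gamma_i^2+\kappa_i^2=\nu_i^2$. Define
$$g([w,z])=\max\Big\{|z|,\ \max_i\frac{E_iw-\gamma_iz-\beta_i}{\nu_i}\Big\},\qquad\mathcal X=\{g\le2\}.\tag{4.1}$$
Every affine piece of $g$ has a unit gradient, and $\min g=g(0)=0$. Both (a) and (b) follow from $\gamma_i+\nu_i=c_i$ and $\gamma_i\ge0$. By (b), $\mathcal X$ is bounded, and $g$ is its gap function. □

We apply the lemma to two systems. Fix integers $k,q\ge1$ and a real number $h\ge4$. Put
$$h_l=hq^{k-l}\quad(0\le l\le k),\qquad\eta=e^{-h_0},\qquad u_0=t,\qquad v_0=1.$$
For $1\le l\le k$ and integers $j$ with $|j|\le q+1$, let
$$L_{l,j}=e^{-h_l/2}\big(e^{jh_l}u_{l-1}+e^{-jh_l}v_{l-1}\big)+\eta t .$$

**System I** has the $2k-1$ variables $u_1,\dots,u_k,v_1,\dots,v_{k-1}$ and the constraints
$$u_l\le L_{l,j}\quad(j\text{ even}),\qquad v_l\le L_{l,j}\quad(j\text{ odd}).$$

**System II** has $k$ further variables $p_1,\dots,p_k$. It keeps the constraints on $v_l$ and replaces those on $u_l$ by
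$$u_l\le L_{l,j}+\tfrac13e^{-jh_l/2}p_l,\qquad p_l\le e^{jh_l/2}(L_{l,j}+u_l)\qquad(j\text{ even}).\tag{4.2}$$

If a system has fewer than $n-1$ variables, we add variables bounded above by $\eta t$. Finally, every variable is bounded below by $-\eta t$. Let $Q_t$ be the solution set.

In both systems,
$$u_l\le2L_{l,j}\qquad\text{for all even }j.\tag{4.3}$$
For System II, this follows by substituting the second inequality of (4.2) into the first. Induction on $l$ now shows that $Q_t$ is bounded, so Lemma 4.1 applies. Each variable has at most $q+3$ constraints. Hence the resulting polytope $\mathcal X$ has at most $n(q+3)$.

Each upper bound on a variable is a nondecreasing function of the other variables. So $Q_t$ is closed under coordinatewise maxima. It is also compact and contains $0$, and therefore it has a greatest element $\hat w(t)\ge0$. At $\hat w(t)$, every variable attains one of its upper bounds, since otherwise it could be increased. Each coordinate of $\hat w(t)$ is concave in $t$, hence continuous for $t>0$.

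From now on, $u_l$, $v_l$, $p_l$ and $L_{l,j}$ denote the values at $\hat w(t)$. The next lemma shows that each stage nearly preserves $\sqrt{u_lv_l}$ while folding $\ln(v_l/u_l)$ into a range about $q$ times shorter.

**Lemma 4.2.** *Let $e^{-h_0}\le t\le1$. In either system, put*
$$r_l=\sqrt{u_lv_l},\qquad\theta_l=\tfrac12\ln(v_l/u_l),\qquad a_l=r_{l-1}e^{-h_l/2},\qquad d_l=\operatorname{dist}(\theta_{l-1},2h_l\mathbb Z).$$
*For $1\le l\le k$, the range $|j|\le q+1$ contains an even $j$ with $|jh_l-\theta_{l-1}|=d_l$, and:*

(a) $\eta t\le a_l$, *and* $a_le^{|jh_l-\theta_{l-1}|}\le L_{l,j}\le3a_le^{|jh_l-\theta_{l-1}|}$ *for all* $j$;

(b) $a_le^{d_l}\le u_l\le6a_le^{d_l}$;

(c) *if $l<k$, then $r_{l-1}\le r_l\le5r_{l-1}$ and $|\theta_l-(h_l/2-d_l)|\le1$.*

*Proof.* We use induction on $l$, assuming that $r_{l-1}\ge\sqrt t$ and $|\theta_{l-1}|\le h_{l-1}=qh_l$. This holds for $l=1$, because $r_0=\sqrt t$ and $\theta_0=-\frac12\ln t$.

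We have $\eta t\le e^{-h_l/2}\sqrt t\le a_l$ and
$$L_{l,j}=2a_l\cosh(jh_l-\theta_{l-1})+\eta t .$$
This gives (a).

The range of $j$ contains an even and an odd integer nearest to $\theta_{l-1}/h_l$. So the least value of $|jh_l-\theta_{l-1}|$ is $d_l$ for even $j$, and $h_l-d_l$ for odd $j$. Since $u_l$ attains an upper bound, and $p_l\ge0$ in System II, we have $u_l\ge\min_{j\text{ even}}L_{l,j}$. Together with (4.3), this gives (b).

For $l<k$ we have $v_l=\min_{j\text{ odd}}L_{l,j}$, so $a_le^{h_l-d_l}\le v_l\le3a_le^{h_l-d_l}$. Multiplying and dividing by (b) gives (c), because $\sqrt{18}<5$ and $\frac12\ln6<1$. Finally, $r_l\ge\sqrt t$ and $|\theta_l|\le h_l/2+1\le h_l$, which continues the induction. □

## 5. Main results

**Theorem 5.1.** *Fix $n\ge2$ and $0<\rho<1$. For all $m\ge n+1$ and $0\le\varepsilon\le1/2$,*
$$N_\rho(n,m,\varepsilon)=\Theta\big(\min\{m^{\lfloor n/2\rfloor},\ \log(1/\varepsilon)\}\big).$$
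*For $\varepsilon=0$, the constant in the lower bound does not depend on $\rho$.*

*Proof.* For $\varepsilon>0$, the interval $(\varepsilon\delta^*,\delta^*)$ is covered by $\lceil\log_2(1/\varepsilon)\rceil$ intervals $[\tau/2,\tau]$. The upper bound therefore follows from Lemmas 3.1 and 3.2.

For the lower bound, we may assume by monotonicity that $\rho\ge1/2$. Use System I with
$$k=\lfloor n/2\rfloor,\qquad h=2n+\ln\frac1{1-\rho}.$$
We show that
$$n(q+3)\le m\ \text{ and }\ hq^k<\ln\frac1{2\varepsilon}\quad\Longrightarrow\quad N_\rho(n,m,\varepsilon)\ge\lfloor q^k/18\rfloor.\tag{5.1}$$
Taking the largest admissible $q$ proves the theorem when the minimum in its statement is large. When that minimum is bounded, the trivial bound $N_\rho\ge1$ suffices. For $\varepsilon=0$, the second condition in (5.1) is vacuous, which gives the last assertion.

Let $F(t)$ be the coordinate $u_k$ of $\hat w(t)$. By Lemma 4.2,
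$$e^{-h/2}\le F(t)/\sqrt t\le6^ke^{h/2}.$$
Since $6^k\le e^n\le e^{h/2}$, it follows that
$$\big|\ln F(t)-\tfrac12\ln t\big|\le h\qquad(e^{-h_0}\le t\le1).\tag{5.2}$$

We first select test points. For $0\le i<\lfloor q^k/18\rfloor$, consider the interval $W_i=[-(18i+9)h,\,-18ih]\subseteq[-h_0,0]$. Let $s=\ln(1/\rho)<h$ and $L=\lceil8h/s\rceil$. Starting at the right end of $W_i$, decrease $\ln t$ in $L$ steps of length $s$. All these steps stay in $W_i$. By (5.2), $\ln F$ decreases in total by at least $Ls/2-2h\ge Ls/4$. Hence there is $t_i$ with $\ln t_i\in W_i$ and
$$F(\rho t_i)\le\rho^{1/4}F(t_i)\le\Big(1-\frac{1-\rho}4\Big)F(t_i).\tag{5.3}$$
The point $x^i=[\hat w(t_i),t_i]$ has gap $t_i$, and $2\varepsilon<t_i\le1$. Since $\delta^*=2$, every sufficient set must serve it.

Suppose $y$ serves $x^i$, and write $t=t_i$. The step leads to a point $[w',z']$ with $w'\in Q_{\rho t}$ and $|z'|\le\rho t$. Let $\Delta z$ and $\Delta u$ be the decreases in $z$ and $u_k$. The coordinate $u_k$ of $w'$ lies between $-\eta t$ and $F(\rho t)$, and $\eta t\le a_k\le F(t)$. So (5.3) gives
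$$(1-\rho)t\le\Delta z\le2t,\qquad\frac{1-\rho}4F(t)\le\Delta u\le2F(t).\tag{5.4}$$
As $e^h\ge8/(1-\rho)$, (5.2) and (5.4) imply
$$\Big|\ln\frac{\Delta u}{\Delta z}+\frac12\ln t_i\Big|\le2h .$$
The ratio $\Delta u/\Delta z$ depends only on $y$. So if $y$ serves both $x^i$ and $x^{i'}$, then $|\ln t_i-\ln t_{i'}|\le8h$. Different intervals $W_i$ are at least $9h$ apart, so $i=i'$. This proves (5.1). □

**Theorem 5.2.** *Fix $n\ge2$ and $0<\rho<1$. For all $m\ge2n$ and $0\le\varepsilon\le1/2$,*
$$N^{\rm sym}_\rho(n,m,\varepsilon)=\Theta\big(\min\{m,\ \log(1/\varepsilon)\}\big).$$

*Proof.* The upper bound follows from Lemmas 3.1 and 3.3.

For the lower bound, choose $\rho\ge1/2$ and $h$ as before, and take $k=1$. Keep only the variable $w=u_1$ of System I and its upper bounds $w\le\beta_i+c_it$. Then $F(t)=\min_i(\beta_i+c_it)$ satisfies (5.2). With $\mu,\gamma_i,\nu_i$ as in Lemma 4.1, replace (4.1) by
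$$g(\mu w,z,x_3,\dots,x_n)=\max\Big\{|z|,|x_3|,\dots,|x_n|,\ \max_i\frac{|w-\gamma_iz|-\beta_i}{\nu_i}\Big\}.$$
The polytope $\{g\le2\}$ is centrally symmetric and has at most $2(q+2)+2(n-1)\le n(q+3)$ constraints.

Since $\gamma_i\le\nu_i$, the point $(\mu F(t),t,0,\dots,0)$ has gap $t$. Every point of gap at most $t$ satisfies $|z|\le t$ and $|w|\le F(t)$. Hence (5.4) remains valid, and the proof of (5.1) applies with $k=1$. □

We turn to $\rho=1$, where the list only has to contain a profitable direction. Here the plane is exceptional.

**Theorem 5.3.** $N_1(2,m,\varepsilon)=4$ *for all $m\ge4$ and $0\le\varepsilon\le1/2$.*

*Proof.* The four corners of an inner parallel body of a square need directions in four different open quadrants. This gives the lower bound.

For the upper bound, choose a minimal set $S$ of normals with $\beta_i=0$ whose convex hull contains $0$. Either $S$ is an antipodal pair, or it consists of three points dividing the unit circle into arcs shorter than $\pi$.

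Let $t=g(x)>0$. The normals attaining the maximum in (2.1) lie in the arc $I=\{a\mid\|a\|_2=1,\ a^Tx\ge t\}$, which is shorter than $\pi$. Every $a\in S$ satisfies $a^Tx\le t$. Hence $I$ lies in one of the closed arcs between consecutive points of $S$.

If $|S|=3$, the negative of the midpoint of that arc is profitable at $x$, so three directions suffice. If $|S|=2$, then $I$ lies in one of the four half-open semicircles determined by $S$. The finitely many normals in such a semicircle all have negative inner product with one common vector. So four directions suffice. □

**Theorem 5.4.** *Fix $n\ge3$. For all $m\ge n+1$ and $0\le\varepsilon\le1/2$,*
$$\Omega\big(\min\{m^{\lfloor n/3\rfloor},\log(1/\varepsilon)\}\big)\le N_1(n,m,\varepsilon)\le O\big(\min\{m^{\lfloor n/2\rfloor},\log(1/\varepsilon)\}\big).$$

*Proof.* The upper bound follows from Theorem 5.1 and monotonicity. For the lower bound, use System II with $k=\lfloor n/3\rfloor$ and $h=4$. Under the two conditions on $q$ in (5.1), we show that $N_1\ge\lfloor q/48\rfloor^k$. The theorem then follows as before.

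*Step 1: a profitable direction nearly determines every $\theta_{l-1}$.* Let $e^{-h_0}\le t\le1$, and let $y$ be profitable at $[\hat w(t),t]$. A step along $y$ leads to a point $[w',z']$ with $w'\in Q_{t'}$ for some $t'<t$. All $c_i$ are positive, so $w'$ is an interior point of $Q_t$. Hence every coordinate of $\Delta=\hat w(t)-w'$ is positive.

Fix $l$, and abbreviate $\theta=\theta_{l-1}$. Choose even indices $j$ and $j'$ for which the first and the second inequality of (4.2), respectively, are tight at $\hat w(t)$. Subtract the same inequalities at $w'$. The forms $L_{l,j}$ and $L_{l,j'}$ are nondecreasing in the variables, so
$$\Delta u_l>\tfrac13e^{-jh_l/2}\Delta p_l,\qquad\Delta p_l>e^{j'h_l/2}\Delta u_l.\tag{5.5}$$

We now locate $j$ and $j'$ using Lemma 4.2. From $L_{l,j}\le u_l\le6a_le^{h_l}$ we get $|jh_l-\theta|\le2h_l$. Next, let $j_0$ be even with $|j_0h_l-\theta|=d_l\le h_l$, and put $\xi=j'h_l-\theta$. By (4.2) and (4.3),
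$$a_le^{\theta/2+|\xi|/2}\le e^{j'h_l/2}L_{l,j'}\le p_l\le3e^{j_0h_l/2}L_{l,j_0}\le9a_le^{\theta/2+3h_l/2}.$$
Thus $|\xi|\le3h_l+2\ln9\le5h_l$. Substituting both estimates into (5.5) gives
$$\Big|2\ln\frac{\Delta p_l}{\Delta u_l}-\theta_{l-1}(t)\Big|<5h_l .$$
The ratio $\Delta p_l/\Delta u_l$ depends only on $y$. So if one direction is profitable at both $[\hat w(t),t]$ and $[\hat w(\tilde t),\tilde t\,]$, then
$$|\theta_{l-1}(t)-\theta_{l-1}(\tilde t)|<10h_l\qquad(l=1,\dots,k).\tag{5.6}$$

*Step 2: many values of $t$ pairwise violate (5.6).* Put $M=\lfloor q/48\rfloor$. Let $I$ be a compact interval on which $\theta_{l-1}$ takes every value in $[0,h_{l-1}/4]$. For $l=1$, the interval $[e^{-h_0},1]$ has this property.

The $M$ windows
$$V_i=[12ih_l,\,(12i+1)h_l],\qquad0\le i<M,$$
lie in $[0,h_{l-1}/4]$ and are at least $11h_l$ apart. By continuity, $I$ has compact subintervals $I_i$ with $\theta_{l-1}(I_i)=V_i$.

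On $I_i$, the distance $d_l$ takes both values $0$ and $h_l$. If $l<k$, Lemma 4.2(c) shows that $\theta_l$ takes on $I_i$ a value at least $h_l/2-1\ge h_l/4$ and a value at most $1-h_l/2\le0$. So it takes every value in $[0,h_l/4]$, and the subdivision can be repeated inside $I_i$.

After $k$ rounds we have $M^k$ intervals. Choose one value of $t$ from each. Any two of these values violate (5.6) for the round $l$ in which they were separated. The corresponding points have gaps in $(2\varepsilon,1]$ and need $M^k$ different directions. □

**Corollary 5.5.** $N_1(3,m,\varepsilon)=\Theta(\min\{m,\log(1/\varepsilon)\})$. *In particular, illuminating all inner parallel bodies of a three-dimensional polytope with $m$ facets takes $\Theta(m)$ directions in the worst case.*

*Proof.* For $n=3$, the two exponents in Theorem 5.4 equal $1$. The second statement is the case $\varepsilon=0$. □

**Corollary 5.6.** *Consider any rule that assigns a list of $O(m)$ directions to each polytope in $\mathbb R^n$ with $m$ constraints, such as $\Gamma$ or $\bar\Gamma$.*

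(a) *If $n\ge4$ and $m$ is large, the rule is not $(\rho,0)$-sufficient for all such polytopes for any $\rho<1$, even one depending on $m$.*

(b) *If $n\ge6$ and $m$ is large, there is a polytope on which the list contains no profitable direction at some interior point that is not a ball center.*

*Proof.* Apply Theorems 5.1 and 5.4 with $\varepsilon=0$. □

**Remark 5.7.** The lower bounds allow the list to depend on both $A$ and $b$. The upper bounds are existence results, since their constructions use a known ball center. They do not give a new algorithm for computing one.

## 6. Examples

**Example 6.1.** The list $\bar\Gamma$ can fail badly even where four directions suffice. Let $\mathcal X$ be the rhombus with $b_i=1$ and rows
$$A_{1.}=\tfrac15(3,4),\qquad A_{2.}=-A_{1.},\qquad A_{3.}=\tfrac15(3,-4),\qquad A_{4.}=-A_{3.}.$$
Then $\delta^*=1$. The nonzero members of $\bar\Gamma$ are positive multiples of $(\pm3,\pm4)$ and $(0,\pm1)$.

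At $x=(-s,0)$ with $0<s<5/3$, a direction $y$ is profitable exactly when $4|y_2|<3y_1$. No member of $\bar\Gamma$ qualifies. So LSFN stalls at $x$, although $\delta(x)=1-3s/5$ can be arbitrarily small. In contrast, the four signed coordinate vectors are $(1,0)$-sufficient.

Now maximize the objectives $2x_1+x_2$ and $2x_1-x_2$ over $\mathcal X$. The only weak efficient solution is $(5/3,0)$. Algorithm 1 of [7] stops as soon as the computed radius is within its tolerance. If its LSFN step starts at $(-s,0)$ with $s$ close to $5/3$, it stops at once, next to the vertex that minimizes both objectives.

**Example 6.2.** Take $n=6$ and $q=27$ in (5.1). For each $\rho<1$, this gives a polytope in $\mathbb R^6$ with at most $180$ constraints for which every $(\rho,0)$-sufficient set has at least $\lfloor27^3/18\rfloor=1093$ members. The list $\bar\Gamma$ has at most $720$. The test points have gaps spread over a very wide range of scales, which is unavoidable by Lemma 3.1.

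## 7. Conclusion

In fixed dimension, we have determined up to constant factors how many fixed directions are needed to approach a ball center at a guaranteed linear rate per line search. The answer is $\min\{m^{\lfloor n/2\rfloor},\log(1/\varepsilon)\}$ in general and $\min\{m,\log(1/\varepsilon)\}$ under central symmetry.

For lists that only exclude stalling, the order is settled when $n\le3$. For $n\ge4$ we have not determined the exponent of $m$, which lies between $\lfloor n/3\rfloor$ and $\lfloor n/2\rfloor$. The first open case is $\mathbb R^4$, where the number of directions is between $\Omega(m)$ and $O(m^2)$. The dependence of the constants on $n$, and the construction of short lists without knowing a center, also remain open.
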